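# Communication-free almost global phase-balancing and phase-sequence selection by single-phase converters in lightly loaded, effectively grounded networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether single-phase grid-forming converters, scattered over a three-phase network without communication or a common clock, can create a balanced voltage with the correct phase sequence from almost every initial condition. We first show that standard controls cannot. At zero power flow, the positive-sequence and negative-sequence operating points have the same closed-loop poles. We then propose a virtual oscillator control that uses only the local current and the converter's own phase label, and that adds an arbitrarily small second harmonic to its voltage. For the unloaded quasi-steady-state model with a uniform resistance-to-inductance ratio, we characterize the converter placements for which this control can make the positive-sequence state exponentially stable and almost globally attractive, and we give an explicit gain condition. Our main result treats the time-domain model with network dynamics, unbalanced lines, arbitrary resistance-to-inductance ratios, and standard transformers. It establishes almost global stability of a nearly balanced positive-sequence orbit if the network is effectively grounded, the converters occupy three distinct phase axes, and the gains, linear loads, and setpoints are sufficiently small.

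## I. Introduction

Many rooftop photovoltaic systems, home batteries, and vehicle chargers are connected through single-phase converters. To energize a three-phase system on their own, they must solve a problem that a three-phase machine solves by construction. They have to agree on a frequency, separate into phases 120° apart, and arrange these phases in the right order.

Lu, Dhople, Zimmanck, and Johnson [2] showed that three delta-connected droop-controlled converters balance spontaneously. Large-signal stability was later established for a reduced model of the angles between three aggregates of converters [3]. Nudehi and Groß [1] treated general networks with standard transformers. They gave sufficient topological conditions for phase-balancing in a lossless quasi-steady-state model linearized at zero power flow, and proposed a balancing feedback between converters that share a bus. They left open balancing between converters at different buses, the communication that this requires, line resistance, and network dynamics. Related work addresses faults [4], black start of microgrids that also contain three-phase converters [5], and phase-difference control of three delta-connected converters [6].

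For three-phase converters in balanced networks, dispatchable virtual oscillator control (dVOC) is almost globally stable under conditions on gains and setpoints [7], also with line dynamics [8]. To our knowledge, there is no such result for single-phase converters in general three-phase networks. The obstacle is structural. In [7], [8], the voltages that drive no current form one complex line. In a three-phase network they include both the positive and the negative sequence, and a single-phase converter sees the same steady-state signals in both.

We obtain four results.

1. At zero power flow, both sequences have the same closed-loop poles. This holds for arbitrarily tuned droop controls with a common power rotation angle, and for any phasor control that is identical in per unit (Theorem 1).
2. For a small enough voltage gain, standard dVOC balances the phases almost globally but selects the wrong sequence with probability one half. This holds for unloaded, effectively grounded quasi-steady-state networks with a uniform resistance-to-inductance ratio and converters on three axes (Theorem 2).
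3. A second harmonic makes the positive sequence almost globally stable under an explicit gain condition. In the unloaded quasi-steady-state model with uniform ratio, this holds for every placement that admits local exponential stability, including placements in ungrounded subnetworks (Theorem 3).
4. For effectively grounded networks with converters on three axes, almost global stability holds in the time-domain model with arbitrary losses and unbalanced lines, provided that gains, loads, and setpoints are sufficiently small (Theorem 4).

In this setting, no two converters need to share a bus and no communication link is required.

Several ingredients have precedents. The oscillator, and the use of the distance to the synchronous line in its analysis, come from dVOC [7], [8]. Small injected ac signals were used for power sharing in [9], and potentials containing higher harmonics were used to isolate phase patterns in [10]. The proof of Theorem 2 uses a rank-deficiency argument from low-rank optimization [11]. Lemma 4 combines classical averaging [12] with a standard invariant-cone argument.

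Section II states the problem. Sections III and IV introduce the network model and the control. Section V contains the stability results, Section VI an analytical case study, and Section VII the conclusions.

### Mathematical notation

We write $j=\sqrt{-1}$, and $\mathbb 1$ is the vector of ones. Products, powers, conjugates, and moduli of vectors in $\mathbb C^n$ are taken elementwise. The $n$ converters have ratings $m_k>0$ with $\sum_k m_k=1$. We define $M=\operatorname{diag}(m_k)$ and
$$\langle w\rangle=\sum_k m_kw_k,\qquad \langle v,w\rangle=\langle \bar vw\rangle,\qquad \|w\|^2=\langle w,w\rangle .$$
Orthogonality, adjoints, and operator norms on $\mathbb C^n$ refer to this inner product. For $w\in\mathbb C^n$ we use throughout
$$p=\langle w\rangle,\qquad d=w-p\mathbb 1,\qquad D=\|d\|^2,\qquad e=|w|^2-\mathbb 1 .$$
"Eventually" means for all sufficiently large times.

## II. Motivation and problem setup

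A balanced voltage with reversed phase sequence has the nominal magnitude and frequency at every single-phase terminal. However, it turns three-phase motors backwards and prevents reconnection to the bulk grid. A linearization around the desired operating point cannot exclude this state, so an analysis of black start or recovery from large disturbances has to be global.

Each converter measures only its own current. It knows its *label* $\phi_k$, the nominal angle of the terminals to which it is wired. The label is a multiple of 30° and is fixed at installation. The control objectives are as follows.

1. Without load, the fundamental voltages in steady state are $\cos(\omega_0t+\theta_0+\phi_k)$ with a common $\theta_0$, and no current flows.
2. This steady state, or a nearby one under load, is *almost globally stable*. That is, it is stable and attracts all initial conditions outside a set of Lebesgue measure zero.

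## III. Power network model

### A. Power network topology

We use the network elements of [1]. Three-phase buses are joined into a connected graph by lines and transformers. Each single-phase lateral is attached to one phase of one three-phase bus. All quantities are in per unit. Voltage ratios and phase shifts are consistent around loops, so each three-phase bus $i$ has a nominal angle $\psi_i\in\frac\pi6\mathbb Z$. We write its three instantaneous voltages as
$$\operatorname{Re}\big(X_ie^{j(\psi_i-2\pi r/3)}\big)+o_i,\qquad r=0,1,2,$$
where $X_i\in\mathbb C$, and $o_i\in\mathbb R$ is the zero-sequence voltage. The voltage drop across the series impedance of a branch $(i,l)$ is an invertible real-linear function of the following quantities, where Yg denotes a grounded wye.

| Branch | Quantities that determine the drop |
|---|---|
| Three-phase line, Yg–Yg (with $\psi_i=\psi_l$) | $X_i-X_l$ and $o_i-o_l$ |
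| Yg–Δ, with Yg at bus $i$ | $X_i-X_l$ and $o_i$ |
| Yg–Y, Y–Y, Y–Δ, Δ–Δ | $X_i-X_l$ |
| Single-phase branch | difference of the terminal voltages |

Converter $k$ is a controlled voltage $u_k\in\mathbb R$ behind a series output impedance. It is connected from any phase or lateral to ground, or between two phases of a three-phase bus.

**Definition 1 (Zones, anchored converters, and axes).** A *zone* is a connected component of the network formed by lines, laterals, and Yg–Yg transformers. It is *grounded* if it contains the Yg terminal of a Yg–Δ transformer, and *floating* otherwise. A converter is *free* if it is connected to ground in a floating zone, and *anchored* otherwise. The network is *effectively grounded* if all converters are anchored. The *axis* of converter $k$ is the sixth root of unity $\chi_k=e^{-2j\phi_k}$.

**Definition 2 (Rigid placement).** Call a floating zone *full* if it has free converters on all three phases. Let $\mathcal P\subset\mathbb C$ consist of the axes of the anchored converters and, if a full zone exists, the point $0$. The placement is *rigid* if $\mathcal P$ is not contained in a line and no floating zone has free converters on exactly one phase.

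In an effectively grounded network, the placement is rigid if and only if there are three distinct axes. One converter on each phase of some zone suffices, wherever in that zone they are located.

### B. Network dynamics

Let $\nu$ collect the bus voltages. Stack all branch drops, including those across the output impedances, as $B_u^{\mathsf T}u+B_\nu^{\mathsf T}\nu$. The branch currents $\iota$ and converter currents $i$ satisfy
$$L\dot\iota+R\iota=B_u^{\mathsf T}u+B_\nu^{\mathsf T}\nu,\qquad B_\nu\iota=0,\qquad i=B_u\iota .$$
Here $L\succ0$ and $R\succeq0$ are arbitrary real symmetric matrices, so untransposed lines and mutual coupling are allowed. Let the columns of $N$ be a basis of $\ker B_\nu$, and put $\iota=Nx$, $B=B_uN$, and $Z(s)=R+sL$. Then
$$N^{\mathsf T}LN\dot x=-N^{\mathsf T}RNx+B^{\mathsf T}u,\qquad i=Bx. \tag{1}$$
The admittance matrix $Y(s)=B(N^{\mathsf T}Z(s)N)^{-1}B^{\mathsf T}$ is symmetric. We call (1) the *unloaded network*.

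We have $B^{\mathsf T}u=0$ if and only if some $\nu$ makes every drop vanish. In that case all $X_i$ equal one value $X$, and $o_i$ is constant on each zone and zero on grounded zones. Hence $u_k=\operatorname{Re}(Xe^{j\phi_k})$, plus the zero-sequence voltage of the zone if $k$ is free.

Let $\Phi=\operatorname{diag}(e^{j\phi_k})$. Because $e^{3j\phi_k}$ is the same for all free converters of a zone, the space $\mathcal K=\{w\in\mathbb C^n: B^{\mathsf T}\Phi w=0\}$ consists of the vectors
$$w_k=\begin{cases}c_++c_-\chi_k,& k\text{ anchored},\\ c_++c_-\chi_k+c_{\mathcal Z}\bar\chi_k,& k\text{ free in zone }\mathcal Z.\end{cases} \tag{2}$$
The complex coefficients are the positive-, negative-, and zero-sequence components. We write $P$ for the orthogonal projector onto $\mathcal K^\perp$.

**Assumption 1 (Well-posed network).** The coefficients in (2) are determined by $w$.

This excludes networks in which the converters do not determine the three-phase voltages. It holds for every rigid placement, as the first step of the proof of Lemma 1 shows.

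**Assumption 2 (Rotation angles).** For $h=1,2$, the angle $\kappa_h$ satisfies $|\arg(e^{-j\kappa_h}\bar y^{\mathsf T}Z(jh\omega_0)y)|\le\pi/4$ for all complex $y\ne0$.

The choice $\kappa_1=\kappa_2=\pi/4$ is valid for every network. Both assumptions stand throughout. We speak of the *uniform case* if $R=\varsigma L$ with $\varsigma\ge0$ and $\kappa_h=\arg(\varsigma+jh\omega_0)$. This includes lossless networks. Define
$$A_h=e^{j\kappa_h}M^{-1}\bar\Phi\,Y(jh\omega_0)\,\Phi .$$

**Property 1 (Network matrices).** It holds that $A_h=PA_hP$. There is $\lambda>0$ such that, for $h=1,2$ and all $w\notin\mathcal K$,
$$\operatorname{Re}\langle w,A_hw\rangle\ge\lambda\|Pw\|^2,\qquad |\arg\langle w,A_hw\rangle|\le\pi/4 .$$
In the uniform case, $A_1$ is self-adjoint, $\Phi A_1\bar\Phi$ is real, and $A_2=\varrho A_1$ with $0<\varrho\le1$.

To see this, note that $\langle v,A_hw\rangle=0$ if $v$ or $w$ lies in $\mathcal K$. Moreover, $\langle w,A_hw\rangle$ is the conjugate of $e^{-j\kappa_h}\bar y^{\mathsf T}Zy$ for $y=N(N^{\mathsf T}ZN)^{-1}B^{\mathsf T}\Phi w$, and $y\neq0$ if $w\notin\mathcal K$. In the uniform case, $Y(s)$ is a constant real matrix divided by $\varsigma+s$.

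### C. Properties of rigid placements

The second statement of the next lemma is the basis of our control. Among the zero-current vectors, only the positive sequence remains a zero-current vector when squared.

**Lemma 1 (Rigidity).** The placement is rigid if and only if every real vector in $\mathcal K$ is a multiple of $\mathbb 1$. If it is rigid, then $w\in\mathcal K$ and $w^2\in\mathcal K$ imply $w\in\mathbb C\mathbb 1$, and there is $\rho>0$ such that
$$\|Pw\|^2+\|Pw^2\|^2\ge\rho\,\|d^2\|^2\qquad\text{for all }\|w\|\le1. \tag{3}$$

*Proof.* Let the placement be rigid and $w\in\mathcal K$ real. The real affine function $y\mapsto\operatorname{Im}(c_++c_-y)$ vanishes at every anchored axis. If a full zone exists, averaging (2) over its three phases shows that the function also vanishes at $0$. Since $\mathcal P$ is not collinear, $c_-=0$ and $c_+$ is real. For each zone with free converters, $\operatorname{Im}(c_{\mathcal Z}\bar\chi_k)=0$ then holds on two phases, so $c_{\mathcal Z}=0$.

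Conversely, if a zone has free converters on exactly one phase, their indicator vector lies in $\mathcal K$. If $\mathcal P$ is collinear, choose $(\operatorname{Im}c_+,c_-)\ne0$ such that the affine function vanishes on $\mathcal P$. Put $c_{\mathcal Z}=\bar c_-$ on full zones. On every other zone, choose $c_{\mathcal Z}$ to solve the at most two independent real equations $\operatorname{Im}w_k=0$. In both cases we obtain a real vector in $\mathcal K$, and it is not constant by Assumption 1.

Now let the placement be rigid and $w,w^2\in\mathcal K$. Subtracting $c_+\mathbb 1$ from $w$ preserves this property, so assume $c_+=0$. Denote the coefficients of $w^2$ by primes. Every anchored axis satisfies
$$c_-^2\chi_k^2=c_+'+c_-'\chi_k. \tag{4}$$
If there are three anchored axes, then $c_-=0$.

Otherwise there are two anchored axes $\chi_a,\chi_b$ and a full zone $\mathcal Z$. On its free converters $\chi_k^3=\pm1$ with a fixed sign, so $w_k^2=2c_-c_{\mathcal Z}\pm c_{\mathcal Z}^2\chi_k\pm c_-^2\bar\chi_k$. The functions $1,\chi,\bar\chi$ are independent on three phases, and hence $c_+'=2c_-c_{\mathcal Z}$ and $c_-'=\pm c_{\mathcal Z}^2$. If $c_-\ne0$, then (4) gives
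$$\chi_a\chi_b=-2c_{\mathcal Z}/c_-,\qquad \chi_a+\chi_b=\pm(c_{\mathcal Z}/c_-)^2 ,$$
so $|\chi_a+\chi_b|=1/4$. But the sum of two distinct sixth roots of unity has modulus $0$, $1$, or $\sqrt3$.

Thus $c_-=0$ in all cases, and (4) gives $c_+'=c_-'=0$. On each zone with free converters, $c_{\mathcal Z}^2\bar\chi_k=c_{\mathcal Z}'$ now holds on two phases. Hence $c_{\mathcal Z}=0$ and $w=0$.

It follows that $4\|d\|^2\|Pd\|^2+\|Pd^2\|^2$ is positive for all $d\ne0$ with $\langle d\rangle=0$. It is homogeneous of degree four, so it is at least $5\rho\|d^2\|^2$ for some $\rho>0$. Put $b_h=\|Pw^h\|$. From $Pd=Pw$, $Pd^2=Pw^2-2pPw$, and $|p|^2+D\le1$ we obtain
$$4Db_1^2+\|Pd^2\|^2\le(b_2+2b_1)^2\le5(b_1^2+b_2^2), \tag{5}$$
which proves (3). ∎

For effectively grounded networks, $\rho$ can be bounded using only the distribution of the total rating over the axes.

**Lemma 2 (Size-independent bounds).** Let the network be effectively grounded with three distinct axes, and let $\sigma\in(0,1]$ be the smallest eigenvalue of the Gram matrix of $\mathbb 1,\chi,\chi^2$. Then (3) holds with $\rho=\sigma^2/153$. If the rating is evenly spread, i.e., $\langle\chi\rangle=\langle\chi^2\rangle=0$, it holds with $\rho=1/5$.

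*Proof.* Write $d=d_0+\xi$ with $d_0=q(\chi-\langle\chi\rangle\mathbb 1)$ and $\xi=Pw$. Let $g=d^2-d_0^2=\xi(2d_0+\xi)$, so that $\langle|g|\rangle\le2b_1\|d\|$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\mathbb 1,\chi,\chi^2\}$. It commutes with $P$. Unit vectors in its range have entries of modulus at most $\sqrt{3/\sigma}$, so $\|\Pi g\|\le2\sqrt{3/\sigma}\,b_1\|d\|$. Therefore
$$b:=\|Pd^2\|+\|\Pi g\|\le b_2+2b_1\big(|p|+\sqrt{3/\sigma}\,\|d\|\big)\le b_2+4b_1/\sqrt\sigma .$$
Both $g=\Pi g+(I-\Pi)d^2$ and $Pd_0^2=\Pi Pd^2-P\Pi g$ have norm at most $b$. Moreover, $\|Pd_0^2\|=|q|^2\|P\chi^2\|\ge\sqrt\sigma|q|^2$ and $\|d_0^2\|\le2|q|^2$. Hence $\|d^2\|\le3b/\sqrt\sigma$. The first claim follows from $b^2\le17(b_1^2+b_2^2)/\sigma$.

In the evenly spread case, $\{\mathbb 1,\chi\}$ is an orthonormal basis of $\mathcal K$. We have $|\langle d^2\rangle|^2=|\langle g\rangle|^2\le b_1^2(4|q|^2+b_1^2)$ and $|\langle\chi,d^2\rangle|=|\langle\chi,\xi^2\rangle|\le b_1^2$. Thus $\|d^2\|^2\le4Db_1^2+\|Pd^2\|^2$, and (5) applies. ∎

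## IV. Grid-forming power converter control

### A. Virtual oscillator control with a second harmonic

Converter $k$ has one complex state $z_k$ and applies
$$u_k=\operatorname{Re}\big[e^{j\phi_k}(z_k+\delta z_k^2)\big], \tag{6a}$$
$$\dot z_k=j\omega_0z_k+\eta\Big[\big(K_k+\alpha(1-|z_k|^2)-\ell(|z_k|^2)\big)z_k-2e^{-j\phi_k}\Big(e^{j\kappa_1}+\frac\gamma\delta e^{j\kappa_2}\bar z_k\Big)\frac{i_k}{m_k}\Big]. \tag{6b}$$
The signal $i_k/m_k$ is the instantaneous current in the converter's own base. No quadrature signal is needed. Without the terms containing $\delta$, $\gamma$, and $\ell$, (6) is a single-phase form of dVOC in the variable $e^{j\phi_k}z_k$.

### B. Control gains, setpoints, and loads

The parameter $\eta>0$ is the droop gain, $\alpha>0$ the voltage gain, and $\gamma>0$ the sequence gain. The relative amplitude $\delta>0$ of the harmonic is arbitrary. The constant $K_k\in\mathbb C$ encodes the power setpoints as in [8].

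The limiter $\ell$ is smooth and nondecreasing, vanishes on $[0,4]$, and satisfies $\ell(y)=y^2$ for large $y$. It acts only above twice the nominal amplitude and serves to bound the solutions.

**Definition 3 ($\varepsilon$-loaded system).** An *$\varepsilon$-loaded system* consists of setpoints with $|K_k|\le\varepsilon$ and a real linear system
$$\dot x=\mathsf Ax+\mathsf Bu,\qquad i=\mathsf Cx+\mathsf Du \tag{7}$$
of any order. The matrix $\mathsf A$ is Hurwitz, and the transfer matrix $Y_\varepsilon$ satisfies $\|Y_\varepsilon(jh\omega_0)-Y(jh\omega_0)\|\le\varepsilon$ for $h=1,2$.

This covers (1) with $R\succ0$. It also covers stable networks obtained by adding light unbalanced linear loads, small shunt capacitances, and magnetizing branches.

## V. Stability conditions

### A. Overall system dynamics

Let $w=e^{-j\omega_0t}z$ and $\tau=\eta t$, and denote $\mathrm d/\mathrm d\tau$ by a prime. For constant $w$, the steady-state current of the unloaded network is
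$$i=\operatorname{Re}\big[Y(j\omega_0)\Phi w\,e^{j\omega_0t}+\delta\,Y(2j\omega_0)\Phi w^2e^{2j\omega_0t}\big].$$
We insert this into (6b), omit $K_k$ and $\ell$, and average over one period. This gives the *quasi-steady-state model*
$$w'=f(w):=-A_1w-\gamma\,\bar w\,A_2w^2-\alpha\,e\,w. \tag{8}$$
It does not depend on $\delta$. The balanced states of positive and negative sequence are the circles $\mathcal T_+=\{e^{j\theta}\mathbb 1\}$ and $\mathcal T_-=\{e^{j\theta}\chi\}$.

We record three facts. First, $\mathbb 1\in\mathcal K$ implies that, for every $c\in\mathbb C$,
$$\operatorname{Re}\langle w-c\mathbb 1,f(w)\rangle=-\mathcal C(w,c)-\frac\alpha2\Big\langle e\,\big(|w|^2-|c|^2\mathbb 1+|w-c\mathbb 1|^2\big)\Big\rangle, \tag{9}$$
where
$$\mathcal C(w,c):=\operatorname{Re}\langle w,A_1w\rangle+\gamma\operatorname{Re}\langle w^2-cw,A_2w^2\rangle .$$

Second, the linearization of $f$ at $\mathbb 1$ is $J\Delta=-(A_1+2\gamma A_2)\Delta-2\alpha\operatorname{Re}\Delta$. It satisfies
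$$\operatorname{Re}\langle\Delta,J\Delta\rangle\le-\lambda\|P\Delta\|^2-2\alpha\|\operatorname{Re}\Delta\|^2. \tag{10}$$

Third, in the uniform case (8) is the gradient flow of $\frac12V$, where
$$V(w)=\langle w,A_1w\rangle+\frac\gamma2\langle w^2,A_2w^2\rangle+\frac\alpha2\|e\|^2. \tag{11}$$

### B. Preliminary results

**Lemma 3 (Gradient flow).** In the uniform case with $\gamma\ge0$, almost every solution of (8) converges to an equilibrium at which the Hessian of $V$ is positive semidefinite.

*Proof.* The function $V$ is a real polynomial with compact sublevel sets. By Łojasiewicz's theorem [13], every bounded solution of an analytic gradient flow converges to a point. By [14, Thm. 2], for a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of (8). ∎

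To transfer results from an averaged model to the time-domain model, consider
$$\dot w=\eta F(t,w,x,\eta),\qquad \dot x=\mathsf Ax+b(t,w)+\eta G(t,w,x,\eta). \tag{12}$$
Here $\mathsf A$ is Hurwitz, and $F,G,b$ are smooth with a common period in $t$. Let $x_s(t,w)$ be the periodic solution of $\dot x=\mathsf Ax+b(t,w)$ for frozen $w$. Let $F_0(w)$ be the time average of $F(t,w,x_s,0)$, and define
$$a(t,w)=\int_0^t\big[F(t_1,w,x_s(t_1,w),0)-F_0(w)\big]\mathrm dt_1,\qquad \hat w=w-\eta\,a(t,w),\qquad y=x-x_s(t,w).$$
Fix a product $\mathcal B$ of closed balls in $(w,x)$ that contains the graph of $x_s$ over its $w$-ball. The functions need only be defined near $\mathcal B$ and for small $\eta$. A solution is *trapped* in a closed set $\mathcal U$ if eventually $(w,x)\in\mathcal B$ and $\hat w\in\mathcal U$.

**Lemma 4 (Averaging with invariant cones).** Let $\mathcal Q$ be a real symmetric bilinear form, and write $\mathcal Q(\Delta)=\mathcal Q(\Delta,\Delta)$. For $\beta\in\mathbb R$ and $\vartheta>0$, consider the condition
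$$\mathcal Q\big(w-\tilde w,F_0(w)-F_0(\tilde w)\big)\ge\beta\,\mathcal Q(w-\tilde w)+\vartheta\|w-\tilde w\|^2\quad\text{for all }w,\tilde w\in\mathcal U. \tag{13}$$
For all sufficiently small $\eta$ the following holds.

1. Every solution that remains in $\mathcal B$ eventually satisfies $\hat w'=F_0(\hat w)+O(\eta)$. If $y(0)=0$, this holds from $t=0$ for as long as the solution is in $\mathcal B$.
2. If (13) holds with $\beta>0$ and $\mathcal Q$ takes a positive value, then the initial conditions of solutions trapped in $\mathcal U$ form a null set.
3. If (13) holds with $\mathcal Q=-\|\cdot\|^2$ and $\beta<0$, and some solution is trapped in $\mathcal U$, then all such solutions converge to one periodic solution. It is exponentially stable if it stays in the interiors of $\mathcal B$ and $\mathcal U$.

*Proof.* For small $\eta$ the change of variables is a diffeomorphism on $\mathcal B$, with uniform Lipschitz bounds in both directions. It gives
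$$\hat w'=F_0(\hat w)+R_1,\qquad y'=\eta^{-1}\mathsf Ay+R_2,$$
where $R_2=G-\partial_wx_s\,F$ and
$$R_1=F(t,w,x_s+y,\eta)-F(t,w,x_s,0)-\eta\,\partial_wa\,F+F_0(w)-F_0(\hat w).$$
Since $R_2$ is bounded, there is $C_0$ such that $\|y\|\le C_0\eta/2$ eventually, and from the start if $y(0)=0$. For $\|y\|\le C_0\eta$, both $R_1$ and $\partial_wR_1$ are $O(\eta)$, while $\partial_yR_1$ and the derivatives of $R_2$ are bounded. This proves item 1.

Let $S\succ0$ solve $\mathsf A^{\mathsf T}S+S\mathsf A=-I$. Consider two solutions in $\mathcal B$ with $\|y\|\le C_0\eta$ and $\hat w\in\mathcal U$. Denote their differences by $\Delta_w$ and $\Delta_y$ in the new variables, and put $W=\mathcal Q(\Delta_w)-\Delta_y^{\mathsf T}S\Delta_y$. For a constant $C_1$ and small $\eta$,
$$W'\ge2\beta\mathcal Q(\Delta_w)+(2\vartheta-C_1\eta)\|\Delta_w\|^2-C_1\|\Delta_w\|\|\Delta_y\|+(\eta^{-1}-C_1)\|\Delta_y\|^2\ge2\beta W .$$

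For item 2, let $\mathcal X_l$ be the closed set of states at time $t=l\in\mathbb N$ whose solutions obey these constraints for all $t\ge l$. Any two of its points have $W\le0$, since otherwise $W$ would grow without bound. Choose $\Delta$ with $\mathcal Q(\Delta)>0$. In the coordinates $(\hat w,y)$, each line with direction $(\Delta,0)$ meets $\mathcal X_l$ at most once. By Fubini's theorem, $\mathcal X_l$ is null. So is its preimage under the flow, and so is the union of these preimages over $l$.

For item 3, $-W$ is a squared norm that decays exponentially. Applied to a trapped solution and its shift by one period, this shows convergence to a periodic solution. Applied to arbitrary pairs, it shows uniqueness and exponential stability. ∎

### C. Standard controls do not select the sequence

Consider converters that impose sinusoidal voltages with phasors $v_k$ and have no absolute angle reference. Suppose that, at zero current, they run at nominal magnitude and frequency. Then $v_k^\star=e^{j\phi_k}$ and $v_k^\star=e^{-j\phi_k}$ are both steady states of the unloaded network.

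Write $v_k=v_k^\star(1+\Delta_k)$ and $S_k=v_k^\star\bar I_k$, where $I_k$ is the current phasor. The linearized control is the same at both steady states:
$$\begin{bmatrix}\Delta_k\\ \bar\Delta_k\end{bmatrix}=-G_k(s)\begin{bmatrix}\bar S_k\\ S_k\end{bmatrix},$$
with a proper rational matrix $G_k$. We assume that the feedback loop is well posed.

**Theorem 1 (Mirror spectrum).** Suppose that one of the following holds.

1. The converters use droop laws $\operatorname{Re}\Delta_k=-g_k(s)\operatorname{Re}(e^{j\kappa}\bar S_k)$ and $\operatorname{Im}\Delta_k=-h_k(s)\operatorname{Im}(e^{j\kappa}\bar S_k)$, with a common $\kappa$ and arbitrary real rational $g_k,h_k$.
2. The converters use the same control in per unit, i.e., $G_k=G_0/m_k$ for an arbitrary $G_0$.

Then the linearizations of the unloaded system at the two sequences have the same characteristic polynomial. This holds for both the dynamic-phasor and the quasi-steady-state network model.

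*Proof.* At the two steady states, the network maps $(\Delta,\bar\Delta)$ to $(\bar S,S)$ through
$$H_\pm=\operatorname{diag}\big(\Phi^{\mp1}Y(s+j\omega_0)\Phi^{\pm1},\ \Phi^{\pm1}Y(s-j\omega_0)\Phi^{\mp1}\big),$$
with $s=0$ in the quasi-steady-state model. Since $Y$ is symmetric, $H_-=H_+^{\mathsf T}$. The stacked controls have the form
$$G(a,b)=\begin{bmatrix}G_{11}&aE\\ bE&G_{22}\end{bmatrix}$$
with diagonal $G_{11},G_{22},E$ and scalar $a,b$. In case 1, $E=\operatorname{diag}(g_k-h_k)/2$, $a=e^{-j\kappa}$, and $b=e^{j\kappa}$. In case 2, $E=M^{-1}$.

Transposition gives $\det(I+G(a,b)H_-)=\det(I+G(b,a)H_+)$. If $ab\ne0$, conjugation by $\operatorname{diag}(aI,bI)$ fixes $H_+$ and maps $G(b,a)$ to $G(a,b)$. Hence
$$\det(I+G(a,b)H_-)=\det(I+G(a,b)H_+),$$
and by continuity this also holds if $ab=0$. The open-loop characteristic polynomials agree, so the closed-loop ones do as well. ∎

Case 1 includes the single-phase droop control of [1], virtual inertia, and dVOC. No symmetry between the phases of the network is needed. Whenever these controls self-balance exponentially at zero power flow, the reversed sequence is exponentially stable too. For dVOC we can also describe the global behavior.

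**Theorem 2 (Almost global balancing with a random sequence).** Consider (8) with $\gamma=0$ in the uniform case. Let the network be effectively grounded with three distinct axes, and let $\alpha$ be less than the smallest nonzero eigenvalue of $A_1$. Then almost every solution converges to $\mathcal T_+\cup\mathcal T_-$. If the initial phasors $v=\Phi w$ have a density that is invariant under conjugation, then each sequence is reached with probability $1/2$.

*Proof.* Let $A=\Phi A_1\bar\Phi$, which is real. By Lemma 3, it suffices to consider an equilibrium $v$ with positive semidefinite Hessian. The real self-adjoint matrix $H=A+\alpha\operatorname{diag}(e)$ satisfies $Hv=0$. Since $e_k\ge-1$, it is positive definite on $(\ker A)^\perp$, which has codimension two. So $H$ has at most two nonpositive eigenvalues.

If $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent, both of these eigenvalues are zero, and $H\succeq0$. Otherwise we rotate $v$ to be real. The second derivative of $V$ in a direction $jy$ with real $y$ is then $2\langle y,Hy\rangle$, so again $H\succeq0$. Therefore
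$$0\le\langle\Phi\mathbb 1,H\Phi\mathbb 1\rangle-\langle v,Hv\rangle=-\langle v,Av\rangle-\alpha\|e\|^2 .$$
Hence $w=c_+\mathbb 1+c_-\chi$ and $|w_k|=1$ for all $k$. Then $\operatorname{Re}(\bar c_+c_-\chi_k)$ takes the same value at three non-collinear points, so $c_+c_-=0$.

Finally, $v\mapsto\bar v$ maps solutions to solutions and exchanges the two sequences. ∎

### D. Main results

We first treat the quasi-steady-state model for all placements.

**Theorem 3 (Almost global sequence selection).** Consider (8) in the uniform case. If the placement is rigid and
$$0<\gamma\le1,\qquad 0<\alpha\le\frac{\gamma\lambda\rho}{10}, \tag{14}$$
then $\mathcal T_+$ is locally exponentially stable and almost globally stable. If the placement is not rigid, then $\mathcal T_+$ is not exponentially stable for any $\alpha,\gamma\ge0$.

*Proof.* If $y\in\mathcal K$ is real, then $J(jy)=0$. For a placement that is not rigid, Lemma 1 therefore gives a null direction of $J$ that is not tangent to $\mathcal T_+$. For a rigid placement, the right side of (10) vanishes only on the tangent $j\mathbb R\mathbb 1$. This proves both local statements.

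By Lemma 3, it remains to show that the Hessian of $V$ has a negative direction at every equilibrium $w\notin\mathcal T_+$. Put
$$E_h=\langle w^h,A_hw^h\rangle,\qquad E=\frac{E_1+\gamma E_2}{\alpha},\qquad \mu=1-\|w\|^2,\qquad \tilde e=e+\mu\mathbb 1 ,$$
so that $\langle\tilde e\rangle=0$. Identity (9) with $c=0$ gives
$$T:=E+\|\tilde e\|^2=\mu(1-\mu). \tag{15}$$
In particular, $0\le\mu\le1$ and $|p|\le\|w\|\le1$.

Next we use (9) with $c=p$. Since $|w|^2-|p|^2\mathbb 1=\tilde e+D\mathbb 1$, it reads
$$\frac2\alpha\mathcal C(w,p)+\|\tilde e\|^2=\big\langle(2\mu\mathbb 1-\tilde e)\,|d|^2\big\rangle\le\sqrt{4\mu^2+\|\tilde e\|^2}\;\|d^2\|. \tag{16}$$
By the Cauchy–Schwarz inequality and $\gamma\varrho\le1$,
$$\gamma|\langle w,A_2w^2\rangle|\le\gamma\sqrt{\varrho E_1E_2}\le\tfrac12(E_1+\gamma E_2).$$
Thus the left side of (16) is at least $T$. By (3) and (14), $E\ge10\|d^2\|^2$. Squaring (16) now gives
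$$10\,T^2\le4\mu^2E+\|\tilde e\|^2E\le4\mu^2T+\tfrac14T^2 .$$

If $T>0$, this inequality and (15) yield $39(1-\mu)\le16\mu$, so $\mu\ge39/55>1/\sqrt2$. If $T=0$, then $d=0$ and $\mu\in\{0,1\}$, and $\mu=0$ would mean $w\in\mathcal T_+$. Hence $2\mu^2>1$ at every equilibrium outside $\mathcal T_+$.

Finally, consider $V(w+c\mathbb 1)$ as a function of $c\in\mathbb C$. Its first term is constant, and $P(w+c\mathbb 1)^2=Pw^2+2cPw$. At $c=0$, using $E_1\le\alpha T$,
$$\frac{\partial^2V}{\partial c\,\partial\bar c}=2\gamma\varrho E_1+\alpha(2\|w\|^2-1)\le2\alpha T+\alpha(1-2\mu)=\alpha(1-2\mu^2)<0 .$$
So the Hessian has negative trace on the plane $\mathbb C\mathbb 1$. ∎

We now remove the quasi-steady-state approximation and the uniform ratio, and allow loads. The dynamics are no longer a gradient flow.

**Theorem 4 (Almost global stability of the time-domain model).** Let the placement be rigid and $0<\gamma\le\lambda^2/(4\|A_2\|^2)$. There are $\alpha^\star,C>0$ and, for each $\alpha\in(0,\alpha^\star]$, constants $\varepsilon^\star,C_\alpha>0$ with the following property. For every $\varepsilon\in(0,\varepsilon^\star]$, every $\varepsilon$-loaded system, and every $\delta>0$, there is $\eta^\star>0$ such that, for all $\eta\in(0,\eta^\star]$, the closed loop (6), (7) satisfies:

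1. It has an orbitally exponentially stable periodic orbit $\Gamma$. On $\Gamma$, $|z_k-e^{j\theta(t)}|\le C_\alpha\varepsilon$ for all $k$, with a common angle satisfying $\dot\theta=\omega_0+O(\eta)$. For the unloaded network with $R\succ0$ and $K_k=0$, the orbit is $z=e^{j\omega_0t}\mathbb 1$, $x=0$.
2. Every solution converges to $\Gamma$ or satisfies $\limsup_{t\to\infty}|z_k|\le C\sqrt\alpha$ for all $k$.
3. If the network is effectively grounded, then $\Gamma$ is almost globally stable in the full state space $(z,x)$.

*Proof.* We choose $\alpha$, $\varepsilon$, and $\eta$ small in this order. Constants in terms of order $\alpha^r$ or $\varepsilon$ depend only on the unloaded network, the ratings, the angles $\kappa_h$, and $\gamma$. Constants in $O(\eta)$ may depend on all other data.

*Step 1: Boundedness.* Let $\eta\le1$, $\mathsf A^{\mathsf T}S+S\mathsf A=-I$, and $W_0=\|z\|^2/\eta+x^{\mathsf T}Sx$. The limiter gives
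$$\dot W_0\le-C_1\|z\|^6-\|x\|^2+C_2(1+\|z\|^2)\big(1+\|z\|^2+\|x\|\big),$$
with $C_1,C_2>0$ independent of $\eta$. The right side is below $-1$ outside a compact set. So all solutions exist for $t\ge0$, and eventually $W_0\le C_3/\eta$ and $\|z\|^2\le C_3$. Since $\mathsf A$ is Hurwitz, all solutions eventually remain in a product of balls $\mathcal B$ that does not depend on $\eta$. We enlarge $\mathcal B$ so that Lemma 4 applies and its $w$-ball has radius at least two.

*Step 2: Averaging.* In the variables $(w,x)$ the system has the form (12), with $F_0(w)=f_\varepsilon(w)-\ell(|w|^2)w$. Here $f_\varepsilon-f$ consists of linear and cubic terms with coefficients $O(\varepsilon)$. In Steps 2, 3, 4, and 6 we write $w$ for $\hat w$.

By Property 1, $\operatorname{Re}\langle w,f(w)\rangle\le\alpha(\|w\|^2-\|w\|^4)$. Item 1 of Lemma 4 therefore shows that eventually $\|w\|\le3/2$ and
$$w'=f(w)-\ell(|w|^2)w+r,\qquad \|r\|\le\bar r . \tag{17}$$
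The bound $\bar r$ can be made arbitrarily small by the choice of $\varepsilon^\star$ and then $\eta^\star$. We take $\bar r\le\alpha^3$.

*Step 3: Two alternatives.* Let $\|w\|\le2$ and $|c|\le2$, and recall $b_h=\|Pw^h\|$. The bound on $\gamma$ gives $2\gamma\|A_2\|b_1b_2\le\frac\lambda2(b_1^2+\gamma b_2^2)$. Applying (3) to $w/2$, we obtain
$$\mathcal C(w,c)\ge\tfrac\lambda2(b_1^2+\gamma b_2^2)\ge c_0D^2,\qquad c_0=\gamma\lambda\rho/8 . \tag{18}$$

The map $y\mapsto(\alpha|y|^2+\ell(|y|^2))y$ on $\mathbb C$ is the gradient of a convex function, hence monotone. Since $\langle d\rangle=0$, its contribution to $D'$ is nonpositive. Thus
$$\tfrac12D'\le-c_0D^2+\alpha D+\alpha^3\sqrt D .$$
Eventually $D=O(\alpha)$. Then $|w_k|\le2$ for all $k$, and the limiter is inactive.

Let $\xi=Pw$, so that $\|\xi\|\le\|d\|$ and $A_2w^2=A_2(2p\xi+d^2)$. Because $\operatorname{Re}\langle p\xi,A_2p\xi\rangle\ge0$,
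$$\tfrac12(\|\xi\|^2)'\le-\lambda\|\xi\|^2-\gamma\operatorname{Re}\langle p\xi+d\xi,A_2(2p\xi+d^2)\rangle+O(\alpha)\|\xi\|\le-\lambda\|\xi\|^2+O(\alpha)\|\xi\| .$$
So eventually $\xi=O(\alpha)$. Taking the mean of (17) then gives
$$p'=-\gamma\langle\xi,A_2(2p\xi+d^2)\rangle-\alpha\langle ew\rangle+\langle r\rangle=\alpha(1-|p|^2)p+O(\alpha^2).$$
If $|p|$ ever exceeds a fixed multiple of $\alpha$ after this time, it enters an $O(\alpha)$ neighborhood of $1$ and stays there. Hence every solution eventually satisfies one of
$$\text{(E)}\quad |p|=1+O(\alpha),\qquad\qquad \text{(L)}\quad p=O(\alpha).$$
In case (L), $\|w\|=O(\sqrt\alpha)$, which is the second alternative of item 2.

*Step 4: Approach to $\mathcal T_+$ in case (E).* Let $c=p/|p|$ and $\mu_0=1-|p|$. The squared distance to $\mathcal T_+$ is $U=\|w-c\mathbb 1\|^2=D+\mu_0^2$. Since $c$ minimizes the distance, $\frac12U'=\operatorname{Re}\langle w-c\mathbb 1,w'\rangle$. For small $U$, (9) and (18) give
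$$\tfrac12U'\le-c_0D^2-\tfrac\alpha4\|e\|^2+\tfrac\alpha4\big\langle|w-c\mathbb 1|^4\big\rangle+\bar r\sqrt U .$$
From $\langle e\rangle=D-\mu_0(1+|p|)$ we get $\|e\|^2\ge\mu_0^2/2-D^2$. The fourth moment is at most a constant times $D^2+\mu_0^4$. So there is $U_0>0$, independent of $\alpha$, such that for small $\alpha$
$$\tfrac12U'\le-\tfrac\alpha{32}U^2+\bar r\sqrt U\qquad\text{whenever }U\le U_0 . \tag{19}$$
In case (E), $U=O(\alpha)\le U_0$. For small $\bar r$ and $\eta$, such solutions therefore eventually remain in any prescribed neighborhood of $\mathcal T_+$. By (19) and item 1 of Lemma 4, so does the solution starting at $z=\mathbb 1$, $x=x_s(0,\mathbb 1)$. Thus case (E) occurs.

*Step 5: The periodic orbit.* Near $\mathcal T_+$, let $\theta=\arg\langle z\rangle$ and $\zeta=e^{-j\theta}z$. Then $\zeta$ lies in the real subspace $\mathcal S=\{\zeta:\operatorname{Im}\langle\zeta\rangle=0\}$, and $\dot\theta=\omega_0+O(\eta)$. With $\theta/\omega_0$ as the time variable, the system for $(\zeta,x)$ again has the form (12). Its average is
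$$f_\varepsilon^\circ(\zeta)=f_\varepsilon(\zeta)-j\zeta\,\frac{\operatorname{Im}\langle f_\varepsilon(\zeta)\rangle}{\langle\zeta\rangle}.$$
Define $f^\circ$ from $f$ in the same way. Then $f^\circ(\mathbb 1)=0$, and its derivative at $\mathbb 1$ has the quadratic form $\operatorname{Re}\langle\Delta,J\Delta\rangle$ on $\mathcal S$. This form is negative definite by (10) and Lemma 1.

Hence $f^\circ$ satisfies (13) with $\mathcal Q=-\|\cdot\|^2$ and some $\beta<0$ on a ball $\mathcal U\subset\mathcal S$ around $\mathbb 1$. The radius does not depend on $\varepsilon$ or $\eta$, and $f_\varepsilon^\circ$ also satisfies (13) on $\mathcal U$ for small $\varepsilon$. By Step 4, all solutions in case (E) are trapped in the concentric ball of half the radius. Item 3 of Lemma 4 shows that they converge to one exponentially stable periodic solution. It defines the orbit $\Gamma$.

On $\Gamma$ we have $\hat\zeta'=f^\circ(\hat\zeta)+O(\varepsilon)+O(\eta)$. Applying (13) to $\hat\zeta$ and $\mathbb 1$ gives $|\zeta_k-1|\le C_\alpha\varepsilon$ for small $\eta$. For the unloaded network, $z=e^{j\omega_0t}\mathbb 1$, $x=0$ is a solution because $B^{\mathsf T}\Phi\mathbb 1=0$. By uniqueness it is $\Gamma$. This proves items 1 and 2.

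*Step 6: Case (L) has measure zero.* Let the network be effectively grounded. Then $\mathcal K$ has an orthonormal basis $\{\mathbb 1,\hat\chi\}$, and we write $w=p\mathbb 1+q\hat\chi+\xi$. Solutions in case (L) eventually remain in a convex set
$$\Omega=\{w:\ |p|\le C_4\alpha,\ \|\xi\|\le C_4\alpha,\ |q|\le C_4\sqrt\alpha\}.$$
Let $g(w)=\gamma\bar wA_2w^2$ and $c_1=\gamma\langle\hat\chi^2,A_2\hat\chi^2\rangle$. Lemma 1 gives $\hat\chi^2\notin\mathcal K$, so $\operatorname{Re}c_1\ge|c_1|/\sqrt2>0$ by Property 1. On $\Omega$ we have $g(w)=g(q\hat\chi)+O(\alpha^2)$, and hence
$$q'=\alpha q-c_1|q|^2q+O(\alpha^2).$$
Thus, for a suitable constant $C_5$, $|q|$ increases at a positive rate whenever $|q|\ge C_5\alpha$ and $\operatorname{Re}(c_1)|q|^2\le\alpha/2$. Each solution in case (L) is therefore trapped in one of
$$\mathcal U_0=\Omega\cap\{|q|\le C_5\alpha\},\qquad \mathcal U_1=\Omega\cap\{\operatorname{Re}(c_1)|q|^2\ge\alpha/2\}.$$

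We verify (13) on both sets. On $\Omega$, the derivative of $f$ is
$$\partial f(w)=-A_1+\alpha I-\partial g(q\hat\chi)+O(\alpha^{3/2}),$$
where $\partial g(w)\Delta=\gamma\bar\Delta A_2w^2+2\gamma\bar wA_2(w\Delta)$ has operator norm $O(\alpha)$. For $\Delta=\Delta_p\mathbb 1+\Delta_q\hat\chi\in\mathcal K$, the relation $A_2=PA_2P$ gives
$$\langle\mathbb 1,\partial g(q\hat\chi)\Delta\rangle=0,\qquad \langle\hat\chi,\partial g(q\hat\chi)\Delta\rangle=c_1\big(2|q|^2\Delta_q+q^2\bar\Delta_q\big).$$
The real part of $\bar\Delta_q$ times the last expression is at least
$$(2\operatorname{Re}c_1-|c_1|)\,|q|^2|\Delta_q|^2\ge\tfrac12\operatorname{Re}(c_1)\,|q|^2|\Delta_q|^2 .$$

Now let $w-\tilde w=\Delta=\Delta_p\mathbb 1+\Delta_q\hat\chi+\Delta_\xi$, and integrate $\partial f$ along the segment from $\tilde w$ to $w$, which lies in $\Omega$. The mean of $|q|^2$ on the segment is at least $(|q|^2+|\tilde q|^2)/6$. For endpoints in $\mathcal U_1$ this is at least $\alpha/(6\operatorname{Re}c_1)$. For endpoints in $\mathcal U_0$, $|q|^2=O(\alpha^2)$ on the whole segment. The terms of $\partial g$ that involve $\mathcal K^\perp$ contribute at most
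$$O(\alpha)\|\Delta_\xi\|\|\Delta\|\le\tfrac\lambda2\|\Delta_\xi\|^2+O(\alpha^2)\|\Delta\|^2 .$$
Define $\mathcal Q_0=|\Delta_p|^2+|\Delta_q|^2-\|\Delta_\xi\|^2$ and $\mathcal Q_1=|\Delta_p|^2-|\Delta_q|^2-\|\Delta_\xi\|^2$. Up to errors $O(\alpha^{3/2})\|\Delta\|^2$, we obtain
$$\begin{aligned}\mathcal Q_0\big(\Delta,f(w)-f(\tilde w)\big)&\ge\alpha|\Delta_p|^2+\alpha|\Delta_q|^2+\tfrac\lambda2\|\Delta_\xi\|^2&&\text{on }\mathcal U_0,\\ \mathcal Q_1\big(\Delta,f(w)-f(\tilde w)\big)&\ge\alpha|\Delta_p|^2-\tfrac{11}{12}\alpha|\Delta_q|^2+\tfrac\lambda2\|\Delta_\xi\|^2&&\text{on }\mathcal U_1.\end{aligned}$$
For small $\alpha$, both inequalities give (13) with $\beta=23\alpha/24$ and $\vartheta=\alpha/48$. For small $\varepsilon$, (13) holds for $f_\varepsilon$ with $\vartheta=\alpha/96$. By item 2 of Lemma 4, the initial conditions leading to case (L) form a null set. This proves item 3. ∎

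### E. Interpretation of the stability conditions

*1) Mechanism.* In the positive sequence, the second harmonics have phasors proportional to $e^{j\phi_k}$ and drive no current in the unloaded network. In the negative sequence, they are proportional to $e^{j\phi_k}\chi_k^2=e^{-3j\phi_k}$, which is the same on all three phases. This is a zero-sequence voltage, and a delta winding short-circuits it. The resulting current gives the converters a local signal that differs between the two sequences.

*2) Communication requirements.* By Theorem 1, identical phasor controls that ignore the label cannot select the sequence at zero power flow. Under the hypotheses of Theorems 3 and 4, the fixed label and the local current suffice. We do not claim that a harmonic is the only way to use the label. Since (10) also holds for $\gamma=0$, the harmonic can be switched off after start-up, and $\mathcal T_+$ then remains locally exponentially stable in (8).

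*3) Scope.* Condition (14) bounds the voltage gain by a measure of network strength, as do the conditions for three-phase dVOC [7], [8]. For effectively grounded networks, Lemma 2 shows that the network enters only through $\lambda$ and $\sigma$.

The thresholds $\alpha^\star$, $\varepsilon^\star$, and $\eta^\star$ in Theorem 4 are not explicit, and $\eta^\star$ depends on $\delta$. If free converters are present, Theorem 4 excludes every energized steady state other than $\Gamma$, but it does not show that the low-voltage alternative has measure zero.

## VI. Analytical case study

Consider three equal converters at the ends of three lossless laterals, one on each phase of the Yg side of an otherwise unloaded Yg–Δ transformer. Only zero-sequence current can flow. Let $x_0$ be the reactance per phase of its path, in the converter base. Then $A_1=P/x_0$, $A_2=P/(2x_0)$, $\lambda=1/(2x_0)$, and we may take $\rho=1/5$.

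With standard dVOC and $\alpha<1/x_0$, half of all random starts end in the reversed sequence (Theorem 2). With the proposed control, $\gamma\le1$, and $\alpha\le\gamma\lambda/50$, almost every solution of (8) ends in the correct sequence (Theorem 3).

The example also shows that a bound of the form (14) cannot be dropped. With $w=p\mathbb 1+q\chi+r\chi^2$ and $\chi^3=\mathbb 1$, the potential (11) is
$$V=2\lambda|r|^2+\frac{\gamma\lambda}2|q^2+2pr|^2+\frac\alpha2\big(|p|^2+|q|^2+|r|^2-1\big)^2+\alpha|\bar pq+\bar qr+\bar rp|^2 .$$
It has a circle of reversed equilibria with $p=r=0$ and $|q|^2=\alpha/(\alpha+\gamma\lambda)$, which is a nondegenerate minimum in $|q|$. For real $q$, the quadratic part of $V$ in $(p,r)$ is
$$\alpha b\,|p|^2+(2\lambda+\alpha b)|r|^2+2\alpha\operatorname{Re}(pr),\qquad b=\frac{\alpha-\gamma\lambda}{\alpha+\gamma\lambda}.$$
This is positive definite if and only if $\alpha^2(1-2\gamma)>\gamma^2\lambda^2$. For $\gamma\le3/8$, the reversed state is therefore stable as soon as $\alpha>2\gamma\lambda$. In this range, (14) is sharp for the example up to a constant factor.

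## VII. Summary and outlook

At zero power flow, self-balancing under standard single-phase controls always comes with an equally stable reversed phase sequence. A label-dependent second harmonic of arbitrarily small amplitude removes this ambiguity. In the unloaded quasi-steady-state model with a uniform resistance-to-inductance ratio, it yields almost global stability for every rigid placement under an explicit gain condition. In effectively grounded networks with converters on three axes, almost global stability also holds with network dynamics, arbitrary losses, and unbalanced lines, for sufficiently small gains, linear loads, and setpoints.

Explicit load and gain limits for the time-domain model remain open, as does the measure of the low-voltage alternative when free converters are present. Converter current limits, inner control loops, and background harmonics were not modeled.
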